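# A One-Inequality Convergence Proof for Discrete-Time Distributed Optimization of Linear Uncertain Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Bin, Notarnicola, Parisini, and Jiang proved in 2023 that the Wang-Elia algorithm, combined with internal-model controllers, converges linearly for heterogeneous uncertain linear agents when the stepsize is small. This paper gives a short, self-contained proof of their theorem under the same hypotheses. In particular, the local gradients are Lipschitz, the sum of the costs is strongly convex, the weights are doubly stochastic, and the consensus dynamics and the perturbed local loops are Schur. All stable modes are placed in one block triangular matrix, whose Lyapunov equation defines an inner product. Expanding the squared norm of the next state and completing one square then proves the theorem, with a single explicit stepsize condition. The resulting rate bound agrees with that of centralized gradient descent to first order in the stepsize, and an example shows that its first-order term cannot be improved in general.**

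## I. Introduction

In many networked systems, the variables to be optimized are the outputs of physical agents, and each agent can measure the gradient of its cost only at its current output. The optimization algorithm and the agents then form a feedback loop, whose stability does not follow from convergence of the algorithm alone. A survey of distributed optimization is given in [1].

Wang and Elia [2] proposed a proportional-integral algorithm with a constant stepsize for single integrators, and Bin, Notarnicola, and Parisini [3] established its linear convergence and input-to-state stability. Liu *et al.* [4] used it as a reference generator for uncertain linear agents with disturbances. Their main theorem asserts global exponential stability for all small stepsizes, with an overshoot constant independent of the stepsize. The proof derives three dissipation inequalities, for the tracking error, the average, and the dispersion. It then forms a weighted sum and takes the minimum of six stepsize thresholds. For two of the inequalities it refers to the analysis in [3], which needs further thresholds.

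Other approaches to such loops also estimate the subsystems separately and then combine the estimates. They include systems of linear inequalities in decentralized optimization [5], [6], composite Lyapunov functions [7], and discrete-time results on low-gain control and time-scale separation [8]–[10]. The recent operator-theoretic theorem in [10] gives an explicit threshold from the contraction factors of a fast and a reduced system. As stated, it requires a fast system free of the small parameter and lets the overshoot constant depend on that parameter, so it does not directly yield the theorem of [4].

This paper makes two contributions. First, it proves the theorem of [4], under the same hypotheses, from one inequality for the whole state. No subsystem dissipation inequality, contraction estimate for a reduced system, tuned weight, or small-gain condition is needed. Second, for small stepsizes the same inequality gives the rate $1-\alpha\beta\mu/N+O(\alpha^2)$, where $\alpha\beta$ is the gradient gain, $\mu$ the strong convexity constant of the sum, and $N$ the number of agents. The agent dynamics and the graph enter this bound only at second order.

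The ingredients have clear precedents. The design and the error coordinates are those of [4]. The quadratic function has the form used in [3] for single integrators, and gathering stable modes into one vector is familiar from [6]. The final computation imitates the classical proof that a small step along a strongly monotone Lipschitz map is a contraction [11]. The simplification comes from putting the tracking and dispersion errors into the *same* Lyapunov equation and using its solution as an inner product, so that this classical computation applies to the entire closed loop.

*Notations.* The Euclidean norm and the induced matrix norm are written $|\cdot|$, and $(a,b)$ is the column vector obtained by stacking $a$ and $b$. The spectrum of $X$ is $\sigma(X)$, and $X$ is Schur if $\sigma(X)$ lies in the open unit disk. The symbol $\otimes$ is the Kronecker product, $\mathbf 1_N$ is the vector of $N$ ones, and $^+$ advances a signal by one step. A signal without its agent index is stacked over all agents.

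## II. Problem Formulation

We recall the setting of [4]. Agent $i\in\{1,\dots,N\}$ obeys

$$
\begin{aligned}
x_i^+&=A_{wi}x_i+B_{wi}u_i+E_{wi}d_i, \qquad d_i^+=S_id_i,\\
y_i&=C_{wi}x_i+D_{wi}u_i+F_{wi}d_i,
\end{aligned}\tag{1}
$$

with state $x_i\in\mathbb R^{n_i}$, input $u_i$, output $y_i\in\mathbb R^p$, and disturbance $d_i$. Each matrix with subscript $w$ is a known nominal matrix ($A_i$, $B_i$, and so on) plus an unknown constant perturbation. The vector $w$ lists the entries of all perturbations. The agents communicate over a digraph with weighted adjacency matrix $\mathcal A=[a_{ij}]$. Agent $i$ has a private cost $f_i:\mathbb R^p\to\mathbb R$, and $f=\sum_i f_i$.

*Assumption 1:* The digraph is connected, $\mathcal A\mathbf 1_N=\mathbf 1_N$, and $\mathbf 1_N^\top\mathcal A=\mathbf 1_N^\top$.

*Assumption 2:* Every $f_i$ is continuously differentiable, and there are $l,\mu>0$ such that, for all $i$ and all $a,b\in\mathbb R^p$,

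$$|\nabla f_i(a)-\nabla f_i(b)|\le l|a-b|,\tag{2}$$

$$(a-b)^\top(\nabla f(a)-\nabla f(b))\ge\mu|a-b|^2.\tag{3}$$

The individual costs need not be convex. Let $y^*$ be the unique minimizer of $f$, and set $\mathbf y^*=\mathbf 1_N\otimes y^*$ and $\bar\mu=\mu/N$. Inequalities (2) and (3) imply $\bar\mu\le l$.

*Problem 1:* Find distributed laws for references $r_i\in\mathbb R^p$ and inputs $u_i$ such that:

1. each controlled agent is asymptotically stable when $w$, $r$, and $d$ vanish;
2. $y_i(k)\to y^*$ for all $i$, all initial conditions, and all $w$ in a neighborhood of zero.

## III. Reference and Control Design

This section restates the design of [4].

### A. Wang-Elia Algorithm

Given a stepsize $\alpha>0$ and a consensus parameter $\beta>0$, agent $i$ runs

$$
\begin{aligned}
r_i^+&=r_i-\beta\textstyle\sum_j a_{ij}(r_i-r_j+q_i-q_j)-\alpha\beta\nabla f_i(y_i),\\
q_i^+&=q_i+\beta\textstyle\sum_j a_{ij}(r_i-r_j).
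\end{aligned}\tag{4}
$$

Put $h=\alpha\beta$, $\bar L=(I-\mathcal A)\otimes I_p$, and $\Phi(y)=(\nabla f_1(y_1),\dots,\nabla f_N(y_N))$. Then (4) reads

$$r^+=r-\beta\bar L(r+q)-h\Phi(y),\qquad q^+=q+\beta\bar Lr.\tag{5}$$

### B. Robust Tracking Control

Let $\pi_i$ be the minimal polynomial of $A_{i0}=\operatorname{blockdiag}[I_p,S_i]$. Let $\Lambda_i$ be its companion matrix, with ones on the superdiagonal and the negated coefficients in the last row. Set $G_{i1}=I_p\otimes\Lambda_i$ and $G_{i2}=I_p\otimes[0,\dots,0,1]^\top$. The internal-model controller [12], [13] is

$$u_i=K_{i1}x_i+K_{i2}z_i,\qquad z_i^+=G_{i1}z_i+G_{i2}e_i,\qquad e_i=y_i-r_i.\tag{6}$$

The state matrix of the loop formed by (1) and (6) is

$$A_{icw}=\begin{bmatrix}A_{wi}&0\\G_{i2}C_{wi}&G_{i1}\end{bmatrix}+\begin{bmatrix}B_{wi}\\G_{i2}D_{wi}\end{bmatrix}\begin{bmatrix}K_{i1}&K_{i2}\end{bmatrix}.$$

*Assumption 3:* For every $i$, the eigenvalues of $S_i$ have modulus at least one, $(A_i,B_i)$ is stabilizable, and $\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}$ has full row rank for each $\lambda\in\sigma(S_i)\cup\{1\}$.

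This assumption provides gains that make $A_{icw}$ Schur at $w=0$, by the usual Hautus test. Indeed, let $[a,b]$ be a left eigenvector of the nominal open-loop matrix, with eigenvalue $|\lambda|\ge1$, that annihilates the input matrix. Then $bG_{i1}=\lambda b$, and $[a,bG_{i2}]$ annihilates the matrix in Assumption 3. If $b=0$, this contradicts stabilizability. If $b\ne0$, then $\lambda\in\sigma(S_i)\cup\{1\}$, so $bG_{i2}=0$, which contradicts controllability of $(G_{i1},G_{i2})$.

Fix any such gains. Let $W$ be the set of all $w$ for which every $A_{icw}$ is Schur. It is an open neighborhood of zero.

## IV. Main Results

Sections IV-A and IV-B derive the error system about which the theorem of [4] is stated. They contain only algebra and are included for completeness. The whole stability argument is in Section IV-C. Throughout, $w\in W$ is fixed.

### A. Tracking-Error Dynamics

With $\chi_i=(x_i,z_i)$ and $v_i=(r_i,d_i)$, equations (1) and (6) become

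$$\chi_i^+=A_{icw}\chi_i+\hat E_iv_i,\qquad e_i=\hat C_i\chi_i+\hat F_iv_i,$$

where

$$\hat C_i=[\,C_{wi}+D_{wi}K_{i1},\ D_{wi}K_{i2}\,],\quad \hat F_i=[-I_p,\ F_{wi}],\quad \hat E_i=\begin{bmatrix}[0,\ E_{wi}]\\G_{i2}\hat F_i\end{bmatrix}.$$

The spectra of $A_{i0}$ and $A_{icw}$ are disjoint, so the Sylvester equation

$$\Pi_iA_{i0}=A_{icw}\Pi_i+\hat E_i\tag{7}$$

has a unique solution. Let $\Pi_{ir}$ consist of its first $p$ columns, and set $\eta_i=\chi_i-\Pi_iv_i$. The next lemma is the standard internal-model calculation [13].

*Lemma 1:* Under Assumption 3 and for $w\in W$, one has $\eta_i^+=A_{icw}\eta_i+\Pi_{ir}(r_i-r_i^+)$ and $e_i=\hat C_i\eta_i$.

*Proof:* The first identity follows from (7) and $v_i^+=A_{i0}v_i+(r_i^+-r_i,0)$. For the second, we must show that $Y=\hat C_i\Pi_i+\hat F_i$ vanishes. By (7), the block $Z$ of $\Pi_i$ corresponding to $z_i$ satisfies $ZA_{i0}=G_{i1}Z+G_{i2}Y$. Let $Z_1,\dots,Z_\nu$ be the rows of $Z$ belonging to the $j$th copy of $\Lambda_i$. The first $\nu-1$ of the corresponding equations give $Z_{t+1}=Z_tA_{i0}$. The last one then says that row $j$ of $Y$ equals $Z_1\pi_i(A_{i0})=0$. ∎

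Let $\bar A$, $\bar B$, and $\bar C$ be block diagonal with blocks $A_{icw}$, $\Pi_{ir}$, and $\hat C_i$, respectively. Then $\bar A$ is Schur.

### B. Average and Dispersion Dynamics

Complete $\mathbf 1_N/\sqrt N$ to an orthogonal matrix $[\mathbf 1_N/\sqrt N,\ U]$, and define

$$\bar P_m=\frac{\mathbf 1_N}{\sqrt N}\otimes I_p,\quad \bar P_\perp=U\otimes I_p,\quad R=\bar P_\perp^\top\bar L\bar P_\perp,\quad A_\perp=\begin{bmatrix}I-\beta R&-\beta R\\\beta R&I\end{bmatrix}.$$

Assumption 1 gives $\bar L=\bar P_\perp R\bar P_\perp^\top$. As in [4], we suppose that $\beta$ makes $A_\perp$ Schur. Then $R$ is invertible, since $Ra=0$ implies $A_\perp(0,a)=(0,a)$. Define

$$s=\bar P_m^\top r-\sqrt N y^*,\quad \xi_\perp=\bar P_\perp^\top r,\quad \tilde\phi_\perp=\bar P_\perp^\top q+\alpha R^{-1}\bar P_\perp^\top\Phi(\mathbf y^*),$$

and $\psi=(\xi_\perp,\tilde\phi_\perp)$. Since $\bar P_m^\top\Phi(\mathbf y^*)=\nabla f(y^*)/\sqrt N=0$, Lemma 1 and (5) give

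$$\eta^+=\bar A\eta+\bar B(r-r^+),\tag{8}$$

$$s^+=s-h\bar P_m^\top g,\tag{9}$$

$$\psi^+=A_\perp\psi-h\,(\bar P_\perp^\top g,\,0),\tag{10}$$

where

$$r=\mathbf y^*+\bar P_ms+\bar P_\perp\xi_\perp,\qquad y=r+\bar C\eta,\qquad g=\Phi(y)-\Phi(\mathbf y^*).\tag{11}$$

This is system (20)–(22) of [4], where $s$ is called $\tilde\xi_m$. Its state is $\zeta=(s,\eta,\psi)$, which is the state used in [4] up to the order of the blocks.

### C. Stability of the Overall System

The following statement contains [4, Theorem 1] and makes its constants explicit.

**Theorem 1:** Let Assumptions 1–3 hold, let $w\in W$, and let $\beta>0$ be such that $A_\perp$ is Schur. There are constants $c\ge1$ and $\kappa\ge\bar\mu$, independent of $\alpha$, such that for

$$0<\alpha\le\alpha^*:=\frac{\bar\mu}{10\beta c^2\kappa^2}$$

every solution of (8)–(11) satisfies, for all $k\in\mathbb N$,

$$|\zeta_k|\le c\rho^k|\zeta_0|,\qquad \rho:=1-\alpha\beta\bar\mu+5(\alpha\beta c\kappa)^2\in(0,1).\tag{12}$$

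*Proof:* **Step 1: Collect the stable modes.** Equations (9)–(11) and $\bar P_m\bar P_m^\top+\bar P_\perp\bar P_\perp^\top=I$ give $r-r^+=\beta\bar P_\perp[R,\ R]\psi+hg$. Substitute this into (8) and write $\omega=(\eta,\psi)$, so that $\zeta=(s,\omega)$. The system becomes

$$\zeta^+=T\zeta-h\Gamma(\zeta),$$

$$T=\begin{bmatrix}I_p&0\\0&M\end{bmatrix},\quad M=\begin{bmatrix}\bar A&\beta\bar B\bar P_\perp[R,\ R]\\0&A_\perp\end{bmatrix},\quad \Gamma(\zeta)=(\bar P_m^\top g,\,-\bar Bg,\,\bar P_\perp^\top g,\,0).$$

Neither $T$ nor $\Gamma$ depends on $\alpha$, and $\Gamma(0)=0$. The matrix $M$ is Schur, because it is block triangular with Schur diagonal blocks.

**Step 2: Choose the inner product.** Let $Q=\sum_{k\ge0}(M^k)^\top M^k$, so that $Q\succeq I$ and $M^\top QM=Q-I$. Define $\langle\zeta,\zeta'\rangle=s^\top s'+\omega^\top Q\omega'$, with norm $\|\cdot\|$, and let $c=|Q|^{1/2}\ge1$. Then

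$$|\zeta|\le\|\zeta\|\le c|\zeta|,\qquad \|T\zeta\|^2=\|\zeta\|^2-|\omega|^2.\tag{13}$$

By (2) and (11), $\Gamma$ is Lipschitz in this norm, with constant

$$\kappa=c\,l\sqrt{(1+|\bar B|^2)(1+|\bar C|^2)}\ \ge\ \bar\mu.$$

**Step 3: Use strong convexity.** Let $\bar\zeta=(s,0)$ and $\delta=\|\zeta-\bar\zeta\|\le c|\omega|$, so that $\|\bar\zeta\|^2=\|\zeta\|^2-\delta^2$. At the state $\bar\zeta$, every output equals $y^*+s/\sqrt N$. Hence (3) gives

$$\langle\bar\zeta,\Gamma(\bar\zeta)\rangle=\tfrac{1}{\sqrt N}\,s^\top\Big(\nabla f\big(y^*+\tfrac{s}{\sqrt N}\big)-\nabla f(y^*)\Big)\ge\bar\mu\|\bar\zeta\|^2.$$

Moreover, $\|T\zeta-\bar\zeta\|=\|T(\zeta-\bar\zeta)\|\le\delta$ by (13). The Cauchy-Schwarz inequality and $\bar\mu\delta\le\kappa\|\zeta\|$ now yield

$$
\begin{aligned}
\langle T\zeta,\Gamma(\zeta)\rangle
&=\langle\bar\zeta,\Gamma(\bar\zeta)\rangle+\langle\bar\zeta,\Gamma(\zeta)-\Gamma(\bar\zeta)\rangle+\langle T\zeta-\bar\zeta,\Gamma(\zeta)\rangle\\
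&\ge\bar\mu(\|\zeta\|^2-\delta^2)-2\kappa\delta\|\zeta\|\\
&\ge\bar\mu\|\zeta\|^2-3c\kappa|\omega|\,\|\zeta\|.
\end{aligned}\tag{14}
$$

**Step 4: Complete the square.** By (13) and (14),

$$
\begin{aligned}
\|\zeta^+\|^2&=\|T\zeta\|^2-2h\langle T\zeta,\Gamma(\zeta)\rangle+h^2\|\Gamma(\zeta)\|^2\\
&\le\big(1-2h\bar\mu+(1+9c^2)h^2\kappa^2\big)\|\zeta\|^2-\big(|\omega|-3hc\kappa\|\zeta\|\big)^2\\
&\le(2\rho-1)\|\zeta\|^2\ \le\ \rho^2\|\zeta\|^2.
\end{aligned}\tag{15}
$$

For $\alpha\le\alpha^*$ we have $5(hc\kappa)^2\le h\bar\mu/2$ and $h\bar\mu\le1/10$, so $9/10\le\rho\le1-h\bar\mu/2$. Iterating (15) and using (13) proves (12). ∎

*Remark 1:* Only one coupling in the loop does not vanish with the stepsize, namely the effect of $\psi$ on $\eta$. It is linear and acts in one direction, so Step 1 absorbs it into $M$ without estimating it. Every remaining coupling carries a factor $h$, and the square in (15) turns their combined cost into a term of order $h^2$. This is why no weights have to be balanced.

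*Remark 2:* For small $h$, gradient descent on $f/N$ with stepsize $h$ has worst-case rate $1-h\bar\mu$, which (12) matches to first order. The bound in [4] depends on the Lyapunov matrices already at first order. For single integrators, [3] obtains a graph-independent first-order term with a smaller coefficient.

The explicit constants also show that one stepsize serves a whole set of uncertainties, as Problem 1 requires.

*Corollary 1:* Let Assumptions 1–3 hold, let $A_\perp$ be Schur, and let $W_0\subset W$ be a compact neighborhood of zero. Then $c$, $\kappa$, and $\alpha^*$ can be chosen so that (12) holds for all $w\in W_0$. For every $\alpha\in(0,\alpha^*]$, the laws (4) and (6) solve Problem 1, and $y\to\mathbf y^*$ linearly.

*Proof:* The matrices $\Pi_i$ and $Q$ are the unique solutions of linear equations whose coefficients are continuous in $w\in W$. Hence $c$ and $\kappa$ are bounded on $W_0$. Steps 3 and 4 remain valid when they are replaced by their maxima over $W_0$. Item 1 of Problem 1 holds by the choice of the gains. Item 2 and the linear rate follow from (11) and (12). ∎

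## V. Illustrative Example

This section shows, by an exact calculation, that the first-order term in (12) cannot be improved in general.

Take $N\ge2$ scalar agents $x_i^+=u_i+d_i$, $y_i=x_i$, with constant disturbances and costs $f_i(y)=(y-\theta_i)^2/2$, so that $\bar\mu=1$. Choose $\mathcal A=\mathbf 1_N\mathbf 1_N^\top/N$ and $\beta=1/2$. Then $R=I$, and the eigenvalues of $A_\perp$ have modulus $\sqrt3/2$. The controller

$$u_i=-x_i-z_i,\qquad z_i^+=z_i+e_i$$

has the form (6) and makes the local state matrix nilpotent. All hypotheses of Theorem 1 therefore hold at $w=0$.

Since $x_i^+=d_i-(x_i+z_i)$ and $(x_i+z_i)^+=d_i-r_i$, we have $y_i(k+2)=r_i(k)$. Equation (9) thus becomes

$$s_{k+1}=s_k-hs_{k-2},\qquad k\ge2.$$

For $0<h<4/27$, the equation $\lambda^2(1-\lambda)=h$ has a root $\lambda_h\in(2/3,1)$, and

$$\lambda_h=1-h/\lambda_h^2=1-h+O(h^2).$$

Choose $r_i(0)=y^*+1$ and $x_i(0)=y^*+\lambda_h^{-2}$, and choose $z_i(0)$ so that $x_i(1)=y^*+\lambda_h^{-1}$. Then (9) gives $s_k=\sqrt N\lambda_h^k$ for all $k$. Any estimate $|\zeta_k|\le c\rho^k|\zeta_0|$ valid for all solutions must therefore have $\rho\ge1-h\bar\mu+O(h^2)$.

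## VI. Conclusions

The linear convergence theorem of [4] has been proved under its original hypotheses with one Lyapunov equation and one completed square. The proof gives a single explicit stepsize bound, which can be taken uniform over compact sets of uncertainties that keep the local loops Schur. It also gives a rate whose first-order term is optimal over the class of systems considered. The stepsize bound is only sufficient, and no claim is made that it is the largest possible.
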